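# Optimal inapproximability of kernel-based port-Hamiltonian identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shali and van Waarde identify nonlinear port-Hamiltonian systems by regularized least squares over reproducing kernel Hilbert spaces. Their problem is nonconvex, and their convergence guarantee concerns stationary points. We determine how close to the global minimum a polynomial-time algorithm can come in the worst case. We consider $N$ bounded samples, fixed regularization weights, and fixed kernels from a class of smooth translation-invariant kernels that contains the Gaussians. The zero model is then within a factor $O(N)$ of the minimum. Our main result shows that this exponent is optimal: for every $\delta\in(0,1)$, approximation within $N^{1-\delta}$ is NP-hard in every fixed state dimension $n\ge4$, and also for $n=3$ if outputs are fitted. The hard data sets are rounded samples of a smooth system on a uniform grid in a cube of side at most $N^\delta$. For $n\ge4$ and input-state data, the factor $N^{2/3-\delta}$ remains hard when the input map is prescribed and the interconnection matrix is set to zero.

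## I. Introduction

A port-Hamiltonian model describes a physical system through the energy that it stores, dissipates and exchanges [2]. Fitting such a model to data is attractive because the result obeys an energy balance, however inaccurate the data may be. The structure also changes the fitting problem, since the vector field becomes a product of two unknown maps. This paper determines the computational price of that change.

Our starting point is the work of Shali and van Waarde [1]. They place the Hamiltonian and the input map in reproducing kernel Hilbert spaces (RKHSs), and describe interconnection and dissipation by a kernel sum of squares in the spirit of [3]. A representer theorem makes the least squares problem finite-dimensional. They then give an algorithm whose accumulation points are stationary when the Gram matrices are invertible. In their example, this algorithm predicts worse than unstructured kernel regression, which they attribute in part to local minima. This raises the question of whether a better algorithm could reach the global minimum, at least approximately.

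Some related problems are convex. With a known symplectic structure, the kernel estimate of the Hamiltonian has a closed form [4]. For a constant invertible structure matrix and a known input matrix, data consistency has a semidefinite formulation [5]. More general models are usually trained by local methods, see, e.g., [6], [7].

On the negative side, NP-hardness is known for bilinear matrix inequalities [8], for recovering Markovian generators of growing dimension from data [9], and for training ReLU networks in fixed dimension [10]. It is also classical that prescribing the form of a model can make an easy learning problem hard [11]. None of these results applies to the problem in [1], where the kernels dictate the bilinear terms.

We make two contributions, for the kernels of Definition 1. First, we prove a gap theorem in every fixed dimension $n\ge4$. For any fixed $\delta\in(0,1)$ and $\nu\in\mathbb N$, it is NP-hard to distinguish between the following cases:

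- Some model of squared norm at most $N^\delta$ has misfit at most $N^{-\nu}$.
- Every model of norm at most $N^\nu$ has misfit at least $N^{1-\delta}$.

In both cases, an unstructured kernel model of small norm fits the data almost exactly. Second, we deduce the exact exponent of approximability. For bounded data and fixed weights, the zero model achieves the ratio $O(N)$, whereas the ratio $N^{1-\delta}$ is NP-hard. We also treat weights that scale with $N$, output data in dimension three, and a case of prior structural knowledge.

The hardness comes from the fact that a Hamiltonian cannot have a critical point where the unforced system moves. The resulting singularities are familiar from the construction of port-Hamiltonian representations [12]–[14]. We use them to make the energy monotone across a cylinder of periodic orbits, in a direction that is free to choose. Connections between cylinders then encode the betweenness problem [15]. The geometry, a rotor coupled to a homoclinic loop, is borrowed from Arnold's example of diffusion [16], and the connections act as scattering maps [17].

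The main difficulty is to reach the exponent one. A model of cost $N^{1-\delta}$ may have error $N^{-\delta/2}$ and norm close to $N^{1/2}$. Its energy therefore need not be even approximately monotone along the true trajectories. For this reason, we work with the trajectories and invariant manifolds of the model itself.

Section II collects the tools, and Section III states the problem. Section IV encodes betweenness in a vector field. Section V proves the main results. Section VI discusses an example, and Section VII concludes. Three standard estimates are given in the appendix.

## II. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the gradient of $H$ by $\partial H$. For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. The norm $\|g\|_{C^r}$ is the largest supremum of the partial derivatives of $g$ of order at most $r$. Smooth means infinitely differentiable. An operator $Q$ is *nonnegative* if $\langle Qw,w\rangle\ge0$ for all $w$. It need not be self-adjoint.

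The positive constants $c$, $C$, and those in $O(\cdot)$, may change from line to line. They may depend on the dimension, the kernels and other fixed parameters, but not on the problem instance.

Let $\chi$ be the smooth step that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and has derivative proportional to $e^{-1/(t(1-t))}$ in between. Note that $\sqrt{\chi'}$ is smooth. The bump $\psi(t)=\chi(9-t)\chi(9+t)$ equals $1$ on $[-8,8]$ and vanishes outside $(-9,9)$.

### A. Betweenness

An *instance* consists of a finite set $S$ and a list of $\ell\ge2$ triples $(s_1,s_2,s_3)$ of distinct elements, in which every element of $S$ occurs. It is *satisfiable* if there is a map $\pi:S\to\mathbb R$ such that $\pi(s_2)$ lies strictly between $\pi(s_1)$ and $\pi(s_3)$ for each triple. After breaking ties, we may take $\pi$ to be an injection into $[3\ell]$. Deciding satisfiability is NP-complete [15].

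A smooth function $g$ that depends on the instance is called *moderate* if, for every $r$, we have $\|g\|_{C^r}\le\ell^{C_r}$ with $C_r$ independent of the instance.

### B. Invariant circles and two elementary tools

The following is a special case of the persistence theorem for normally hyperbolic invariant manifolds [18], [19, Theorem 4.1].

**Proposition 1.** Let $\mathbb T=\mathbb R/20\mathbb Z$, let $A$ be a diagonal matrix with positive diagonal entries different from $1$, and let $P_0(z,\xi)=(z,A\xi)$ for $z\in\mathbb T$. For every $k\in\mathbb N$, there is $\epsilon_k>0$ with the following property. If $P-P_0$ is smooth, is supported in $\{|\xi|\le1\}$, and has $C^k$ norm at most $\epsilon_k$, then $P$ is a diffeomorphism with an invariant circle $\{(z,\Gamma(z)):z\in\mathbb T\}$ such that $\|\Gamma\|_{C^k}\le1$.

The Poincaré–Miranda theorem [20] states that a continuous map from a $d$-dimensional cube to $\mathbb R^d$ has a zero if, for each $i$, its $i$-th component is positive on one face of the $i$-th pair of opposite faces and negative on the other.

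Finally, let $g:[0,c]\to\mathbb R$ satisfy $\|g\|_{C^2}\le CK$ and $g'(0)\le0$. Then
$$
g\ge g(0)-d\quad\Longrightarrow\quad g'(0)^2=O(Kd).\tag{1}
$$
Indeed, Taylor's formula gives $t|g'(0)|\le d+CKt^2$, and we take $t$ to be a small constant multiple of $|g'(0)|/K$.

## III. Problem formulation

As in [1], we consider systems
$$
\dot x=-F(x)\partial H(x)+G(x)u,\qquad y=G(x)^\top\partial H(x),\tag{2}
$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The map $F=R-J$ is pointwise nonnegative, where the symmetric matrix $R$ describes dissipation and the skew-symmetric matrix $J$ describes interconnection.

Let $\mathcal H$ and $\mathcal G$ be RKHSs with kernels $\mathfrak h$ and $\mathfrak g$. Let $\phi(x):\mathbb R^n\to\mathcal W$ be a feature map of a third kernel $\mathfrak f$. A *model* is a triple $(Q,H,G)$, where $H\in\mathcal H$, $G\in\mathcal G$, and $Q$ is a nonnegative Hilbert–Schmidt operator on $\mathcal W$. It defines a system (2) with $F=\phi(\cdot)^*Q\phi(\cdot)$. We write $\|Q\|$, $\|H\|$ and $\|G\|$ for the Hilbert–Schmidt and RKHS norms.

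**Definition 1.** A scalar kernel is *admissible* if it has the form
$$
(x,\bar x)\mapsto\int_{\mathbb R^n}e^{\mathrm i\omega^\top(x-\bar x)}\varrho(\omega)\,d\omega,
$$
where $\varrho\ge0$ is even, has finite moments of all orders, and is bounded below by a positive constant near the origin.

Throughout, $\mathfrak h$ is a fixed admissible kernel, and $\mathfrak f$ and $\mathfrak g$ are fixed admissible kernels multiplied by the identity matrix. This includes the Gaussian kernels used in [1], with any three fixed widths.

A data set $(x_i,\dot x_i,u_i,y_i)$, $i\in[N]$, has rational entries. It is *bounded* if $\|\dot x_i\|,|u_i|,|y_i|\le1$. The misfit of a model is
$$
L=\sum_{i=1}^N\|\dot x_i+F(x_i)\partial H(x_i)-G(x_i)u_i\|^2+\sum_{i=1}^N\big(y_i-G(x_i)^\top\partial H(x_i)\big)^2 .
$$
For input-state data, the second sum is omitted. Unless stated otherwise, our results hold for both versions. The problem of [1] is to minimize
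$$
\mathcal C(Q,H,G)=L+\alpha\|Q\|^2+\beta\|H\|^2+\gamma\|G\|^2,\tag{3}
$$
where $\alpha,\beta,\gamma>0$. By [1, Theorem 1 and Corollary 2], the minimum $\mathcal C^*$ is attained and equals that of a finite-dimensional problem in the coefficients of kernel expansions centered at the data.

To approximate $\mathcal C^*$ within a given factor means to compute a number between $\mathcal C^*$ and that multiple of $\mathcal C^*$. The zero model provides a baseline.

**Proposition 2.** For bounded data,
$$
\mathcal C(0,0,0)\le\Big(2+\frac{CN}{\min(\alpha,\beta,\gamma)}\Big)\mathcal C^*.
$$

*Proof.* If $\|a\|\le1$, then $\|a\|^2\le\|a+b\|^2+2\|b\|$. Hence, with all maps evaluated at $x_i$,
$$
\begin{aligned}
\|\dot x_i\|^2&\le2\|\dot x_i+F\partial H-Gu_i\|^2+2\|G(x_i)\|^2+2\|F\partial H\|,\\
y_i^2&\le(y_i-G^\top\partial H)^2+2|G^\top\partial H|.
\end{aligned}
$$
Summing and using Lemma A.1, we obtain $\mathcal C(0,0,0)\le2L+CN(\|Q\|^2+\|H\|^2+\|G\|^2)$ for every model. ∎

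## IV. Encoding orders in vector fields

In this section, we fix $n\ge4$ and associate a vector field $f$ with each betweenness instance. We show that $f$ is port-Hamiltonian if the instance is satisfiable. We then prove a converse that tolerates errors in $f$.

### A. Construction

We use coordinates $(\theta,q,p,z,x')$, with $|q|\le9$ and $x'\in\mathbb R^{n-4}$, defined by
$$
x=\big((10+q)\cos\theta,\ (10+q)\sin\theta,\ p,\ z,\ x'\big).
$$
This change of coordinates affects $C^r$ norms only by constant factors.

Fix a smooth function $V$ that is positive on $(0,8)$ and equals $q^2$ for $q\le2$, $1$ for $3\le q\le6$, and $8-q$ for $q\ge7$. Let $f_\circ$ be the vector field
$$
\dot\theta=1-\chi(q-2),\quad\dot q=p,\quad\dot p=\tfrac12V'(q),\quad\dot z=0,\quad\dot x'=-x'.
$$
It conserves $E=p^2-V(q)$. In the $(q,p)$-plane, the origin is a saddle with homoclinic loop $\{E=0,\ q\ge0\}$. Put $\xi^-=(q-p,x')$, $\xi^+=q+p$ and $\xi=(\xi^-,\xi^+)$. For $|\xi|\le1$, we have $E=-(q-p)(q+p)$, and $f_\circ$ reads
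$$
\dot\theta=1,\qquad\dot z=0,\qquad\dot\xi^-=-\xi^-,\qquad\dot\xi^+=\xi^+.\tag{4}
$$

For $j\in[2\ell]$, we call the cylinder $\{\xi=0,\ |z-20j|\le8\}$ the $j$-th *rotor*. It is filled with periodic orbits. Its three *marks* are the values $z=20j-4,\ 20j,\ 20j+4$. Each triple $(s_1,s_2,s_3)$ receives two rotors, whose marks are labeled $s_1,s_2,s_3$ in this order:

- On the first rotor, the middle mark is an *entrance* and the outer marks are *exits*.
- On the second rotor, the middle mark is an exit and the outer marks are entrances.

A *channel* is a pair consisting of an exit and an entrance with the same label. We number all channels by $e=1,2,\dots$, noting that there are at most $9\ell^2$. For channel $e$, with exit $z_e^-$ and entrance $z_e^+$, define
$$
\Delta_e=z_e^+-z_e^-,\qquad\zeta_e=z-\chi(q-4)\Delta_e,\qquad\theta_e=40\rho e .
$$
Here $\rho=c_0\ell^{-2}$, and $c_0>0$ is a sufficiently small rational constant. In particular, $\theta_e+20\rho\le1$.

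Near $\theta=\theta_e$, let $f_e$ be obtained from $f_\circ$ by replacing the equations for $p$ and $z$ with
$$
\dot p=\tfrac12V'(q)+\tfrac12\chi'(q-4)(\theta-\theta_e),\qquad\dot z=p\,\chi'(q-4)\Delta_e .
$$
The field $f_e$ conserves $\zeta_e$ and equals $f_\circ$ for $q\notin(4,5)$. During a passage from $q=4$ to $q=5$, the angle is constant and
$$
z\mapsto z+\Delta_e,\qquad E\mapsto E+\theta-\theta_e.\tag{5}
$$

It remains to join these fields. Fix smooth nonnegative functions $w_0,w_1$ of $(q,p,x')$, with compact support in $\{|q|<9\}$, such that:

- $w_0=0$ for $(q,p)\in[4,5]\times[\frac12,\frac32]$;
- $w_1=0$ for $(q,p)\notin(3,6)\times(\frac34,\frac54)$;
- $w_0+w_1^2=1$ near $\{|\xi|\le1\}$ and near the homoclinic loop in $\{x'=0\}$.

These requirements are compatible because the loop meets the first rectangle only in $[4,5]\times\{1\}$. We define
$$
f=w_0\sum_{j=1}^{2\ell}\psi(z-20j)f_\circ+\sum_e\psi_e^2f_e,\qquad
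\psi_e=w_1\,\psi\Big(\frac{\theta-\theta_e}{\rho}\Big)\psi\Big(\frac{\zeta_e-z_e^-}{\rho}\Big).\tag{6}
$$
The $\psi_e$ have disjoint supports. The field $f$ is moderate and satisfies $\|f\|_{C^0}=O(\ell)$. Its support lies at distance at least $1$ inside a cube $\Omega=[-C\ell,C\ell]^n$, with $C\in\mathbb N$.

We choose $V$, $w_0$ and $w_1$ as finite expressions in $\chi$ and rational polynomials. Then $f$ can be evaluated to accuracy $\epsilon$ in time polynomial in $\ell$ and $1/\epsilon$.

### B. From an order to a Hamiltonian

**Lemma 3.** Suppose that the instance is satisfiable. Then $f=-F\partial H$, where
$$
F=\sum_{j=1}^{2n}a_ja_j^\top+b_1b_2^\top-b_2b_1^\top.\tag{7}
$$
The function $H$ and the vector fields $a_j,b_1,b_2$ are moderate and supported in $\Omega$. Moreover, $\|\partial H(x)\|\ge c/\ell$ on the support of $f$.

*Proof.* Let $\pi:S\to[3\ell]$ be a solution. Assign the value $3\pi(s)+1$ to each exit labeled $s$, and $3\pi(s)$ to each entrance labeled $s$. On each rotor, the two increments of these values have the same sign and magnitude at least $2$.

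There is therefore a smooth function $h(z)$ that takes these values and satisfies $\|h\|_{C^r}\le C_r\ell$ and $|h'|\ge\frac14$ for $|z-20j|\le9$. To obtain it, add two multiples of translates of $\chi$ to an affine function of slope $\pm\frac14$ on each of these intervals, and join the pieces using $\chi$.

Put $g_e(\zeta)=h(\zeta)-h(\zeta+\Delta_e)-\frac12$. Since $g_e(z_e^-)=\frac12$ and $c_0$ is small, we have $g_e(\zeta_e)\ge\frac14$ on the support of $\psi_e$. Define
$$
H_e=h(\zeta_e)-\tfrac12\chi(q-4)-\chi(3q-13)\,g_e(\zeta_e).\tag{8}
$$
Then $H_e=h(z)$ for $q\notin(4,5)$, and
$$
-\partial H_e^\top f_e=\tfrac12p\,\chi'(q-4)+3p\,\chi'(3q-13)\,g_e(\zeta_e).\tag{9}
$$
On the support of $\psi_e$, both terms are squares of moderate functions. On the same set, $\|\partial H_e\|\ge c/\ell$. Indeed, for $q\notin[\frac{13}3,\frac{14}3]$, the derivative of $H_e$ with respect to $z$ is $h'(\zeta_e)$ or $h'(\zeta_e+\Delta_e)$. For the remaining $q$, the expression (9) is at least $c$, while $\|f_e\|=O(\ell)$.

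Let $H$ be the function
$$
h(z)+\sum_e\psi\Big(\frac{\theta-\theta_e}{2\rho}\Big)\psi\big(20(p-1)\big)\big(H_e-h(z)\big),
$$
multiplied by a moderate cutoff that is supported in $\Omega$ and equals $1$ near the supports of all terms in (6). Then $H=h(z)$ where the first term of (6) has a nonzero coefficient, and $H=H_e$ where $\psi_e\ne0$. This proves the bound on $\partial H$.

Since $f_\circ$ conserves $h(z)$, it follows from (9) that $-\partial H^\top f=d_1^2+d_2^2$, with moderate $d_1,d_2$ that vanish wherever $f$ does. The standard formula, cf. [12]–[14],
$$
F=\frac{(d_1^2+d_2^2)I+\partial H\,f^\top-f\,\partial H^\top}{\|\partial H\|^2},\tag{10}
$$
extended by zero, gives $F\partial H=-f$. It has the form (7), where $b_1=\partial H$, $b_2=f/\|\partial H\|^2$, and the $a_j$ are the standard basis vectors multiplied by $d_1/\|\partial H\|$ or $d_2/\|\partial H\|$. ∎

### C. From a Hamiltonian to an order

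Fix an integer $k\ge5$. Let $0<\epsilon\le c\ell^{-3}$, where $c$ is sufficiently small in terms of $k$, and put $K=\epsilon^{-k/5}$. Throughout this subsection, $F$ and $H$ are smooth, $F$ is pointwise nonnegative, and $\hat f=-F\partial H$. We assume that, on $\Omega$,
$$
\|F\|_{C^0}\le K,\qquad\|H\|_{C^k}\le K,\qquad\|\hat f-f\|_{C^k}\le\epsilon.\tag{11}
$$
Our goal is to show that the instance is satisfiable. We first prove that $H$ is monotone at unit scale across each perturbed rotor. We then show that each channel still carries a trajectory.

Fix a rotor and, for now, measure $z$ from its center. On $\{|z|\le8,\ |\xi|\le1\}$, the field $f$ is given by (4). Hence $\|\hat f\|\ge c$ there, and (11) yields
$$
\|\partial H\|\ge c/K.\tag{12}
$$

Let $\lambda=e^{2\pi}$, $A=\operatorname{diag}(\lambda^{-1},\dots,\lambda^{-1},\lambda)$ and $r_0=1/(4\lambda)$. The return map of $\hat f$ to $\{\theta=0\}$ is defined for $|z|\le7.5$ and $|\xi|\le2r_0$. It differs from $P_0(z,\xi)=(z,A\xi)$ by $O(\epsilon)$ in $C^k$. Cutting off this difference, we obtain a map $P$ as in Proposition 1 that agrees with the return map on
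$$
\Sigma=\{|z|\le7,\ |\xi|\le r_0\}.
$$
Since $H$ is nonincreasing along $\hat f$, we have $D:=H-H\circ P\ge0$ on $\Sigma$.

The limits
$$
\Phi^\pm(x)=\lim_{i\to\infty}\lambda^{-i}\xi^\pm(P^{\pm i}x)
$$
are uniform, because consecutive terms differ by $O(\epsilon\lambda^{-i})$. They are therefore continuous, and
$$
\Phi^\pm=\xi^\pm+O(\epsilon),\qquad\Phi^\pm\circ P^{\pm1}=\lambda\Phi^\pm.\tag{13}
$$
Both vanish on the invariant circle, so $|\Gamma|=O(\epsilon)$.

On this circle, $P$ acts by an increasing map $\tau(z)=z+O(\epsilon)$. For $|z|\le7$, let $\eta(z)$ be the value of $H$ at $(z,\Gamma(z))$. Then
$$
\|\eta\|_{C^k}=O(K),\qquad\eta\circ\tau\le\eta.\tag{14}
$$
Finally, let $m=\lfloor c/\epsilon\rfloor$ be such that $m+1$ steps of $P$ or $P^{-1}$ change $z$ by at most $\frac1{10}$. Since $\epsilon$ is small, $2^{-m}K\le K^{-4}$.

The first lemma transfers (12) from the full gradient to the function $\eta$.

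**Lemma 4.** Let $|z|\le6$ and $z_i=\tau^i(z)$. Then
$$
\max_{|i|\le m}\Big(\eta'(z_i)^2+K\big(\eta(z_i)-\eta(z_{i+1})\big)\Big)\ge cK^{-2}.
$$

*Proof.* Denote the maximum by $b^2$, and let $v_i$ be the gradient of $H$ with respect to $\xi$ at $(z_i,\Gamma(z_i))$. At these points, $D\le b^2/K$. Since $D\ge0$, applying (1) along a direction of steepest descent gives $\|\partial D\|=O(b)$. By the chain rule for $\eta$, the derivative of $H$ with respect to $z$ is $O(b+|v_i|)$.

Differentiating $D=H-H\circ P$ with respect to $\xi$, we therefore obtain
$$
|v_i-Av_{i+1}|\le Cb+C\epsilon|v_{i+1}|,\qquad-m\le i<m.
$$
Use this inequality at index $i$ for the $\xi^-$ components and at index $i-1$ for the $\xi^+$ component. It follows that
$$
|v_i|\le\tfrac12\max(|v_{i-1}|,|v_{i+1}|)+Cb,\qquad|i|<m.
$$
Iterating gives $|v_0|=O(b+2^{-m}K)$.

Along the trajectory of $\hat f$ from $(z,\Gamma(z))$, the energy decreases by at most $b^2/K$ during one turn. Hence (1) gives $\partial H^\top\hat f=O(b)$ at this point. Since the angular component of $\hat f$ is $1+O(\epsilon)$, all components of $\partial H$ are $O(b+K^{-4})$. By (12), $b\ge c/K$. ∎

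**Lemma 5.** There is a sign $\sigma\in\{-1,1\}$ such that
$$
\sigma\big(\eta(z)-\eta(z')\big)\ge cK^{-3}
$$
for all $z,z'\in[-6,6]$ with $z'-z\ge1$.

*Proof.* By Lemma 4, $\eta'\ne0$ at the fixed points of $\tau$ in $[-6,6]$. Define $\sigma(z)$ as the sign of $-\eta'(z)$ at a fixed point, and as the sign of $\tau(z)-z$ elsewhere. Near a fixed point, $\eta$ is strictly monotone, so (14) shows that the two definitions agree. Hence $\sigma$ is locally constant, and thus constant. After reflecting $z$, we may assume that $\sigma=1$.

We claim that
$$
\eta(z')\le\eta(z)+O(K^{-4})\quad\text{whenever }z'-z\ge\tfrac13.\tag{15}
$$

Suppose first that $[z,z']$ contains a fixed point, and let $a$ and $b$ be the first and the last. Then $\tau^i(z)\to a$ and $\tau^{-i}(z')\to b$, so $\eta(a)\le\eta(z)$ and $\eta(z')\le\eta(b)$. The forward orbit of a minimizer of $\eta$ on $[a,b]$ converges to a fixed point that is also a minimizer. Since $\eta'<0$ there, this point must be $b$. Thus $\eta(b)\le\eta(a)$, and (15) holds.

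Suppose next that there is no fixed point, and that $d=\eta(z')-\eta(z)>0$. Some backward iterate $\tilde z=\tau^{-i}(z')$ lies in $[z,\tau(z))$. Here $i\ge k$, because each step has length $O(\epsilon)$. Also $\tilde z\ne z$, because $\eta(\tilde z)\ge\eta(z')$. Consider the first $k+1$ points of the sequence
$$
z<\tilde z<\tau(z)<\tau(\tilde z)<\cdots.
$$
They lie in an interval of length $O(\epsilon)$. By (14), the values of $\eta$ at these points are alternately at most $\eta(z)$ and at least $\eta(z')$.

After subtracting the mean of these two numbers from $\eta$, all terms in its $k$-th divided difference have the same sign. That divided difference therefore has magnitude at least $cd\epsilon^{-k}$. By (14), it is also $O(K)$. Hence $d=O(K\epsilon^k)=O(K^{-4})$, which proves (15).

Now let $z'-z\ge1$. By (15), the oscillation $d$ of $\eta$ on $[z+\frac13,z'-\frac13]$ is at most $\eta(z)-\eta(z')+O(K^{-4})$. Apply Lemma 4 at the midpoint. The iterates involved stay at distance at least $\frac1{15}$ from the ends of this interval, so (1) bounds the maximum in that lemma by $O(Kd)$. Thus $d\ge cK^{-3}$, and the result follows because $K$ is large. ∎

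We now return to the original coordinate $z$, and regard $\eta$ as a function on the union of the intervals $|z-20j|\le7$.

**Lemma 6.** For every channel $e$, there are $z^-$ and $z^+$ with $|z^\pm-z_e^\pm|\le1$ such that
$$
\eta(z^+)\le\eta(z^-)+O(K^{-4}).
$$

*Proof.* For parameters $(E^-,E^+,x')\in[-\rho,\rho]^{n-2}$, consider the initial state with the given $x'$ and
$$
\theta=\theta_e+E^+-E^-,\qquad q=4,\qquad p=\sqrt{1+E^-},\qquad z=z_e^-.
$$
For zero parameters, the trajectory of $f$ follows the homoclinic loop. It crosses $\{\theta=0\}$ transversally, with $|\xi|\le r_0/4$, at a positive and at a negative time. Both times can be chosen bounded by a constant.

Since $c_0$ is small, the trajectories for all parameters have nearby crossings $x^+$ and $x^-$, with $|\xi|\le r_0/3$. By (5), we have $z=z_e^\pm$ and $E=E^\pm$ at $x^\pm$. At $x^+$,
$$
\xi^+=-E^+/(q-p),\qquad0<q-p\le1.
$$
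At $x^-$, similarly, $q-p=-E^-/(q+p)$ with $0<q+p\le1$, and $x'$ has been multiplied by a factor of at least $1$.

Next, follow $\hat f$ from the same initial states. Near the trajectories above, $f$ equals $f_e$ on the outgoing passage through $3<q<6$, and $f_\circ$ elsewhere. The $(\theta,q,p,x')$ components of these fields do not depend on $z$ and have Lipschitz constant $O(1)$. Their $z$ component depends only on $(q,p)$ and has Lipschitz constant $O(\ell)$.

By Grönwall's inequality, the deviation is therefore $O(\epsilon)$ in $(\theta,q,p,x')$, and $O(\ell\epsilon)$ in $z$ and $\zeta_e$. This is smaller than $\rho$, so the description of $f$ remains valid along the perturbed trajectories. We obtain crossings $\hat x^\pm$, with $|\xi|\le r_0/2$, that depend continuously on the parameters.

By (13), each of the $n-2$ components of $(\Phi^+(\hat x^+),\Phi^-(\hat x^-))$ has opposite signs on the corresponding pair of faces of the parameter cube. By the Poincaré–Miranda theorem, we can choose the parameters so that all of them vanish.

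Write $P^i\hat x^+=(z_i,\xi_i)$ for $i\ge0$. By (13), $\xi_i^+=O(\epsilon)$, while $|\xi_i^-|\le r_0/2+O(\epsilon)$. Thus the orbit is bounded, and its first $m$ iterates lie in $\Sigma$. By invariance of the circle, $d_i=\xi_i-\Gamma(z_i)$ satisfies
$$
d_{i+1}=Ad_i+O(\epsilon|d_i|).
$$
If $|d_i^+|>|d_i^-|$ for some $i$, then this inequality persists and $|d_i^+|$ at least doubles at each step, which contradicts boundedness. Hence $|d_i|=|d_i^-|\le2^{-i}$. With $z^+=z_m$, we obtain
$$
H(\hat x^+)\ge H(P^m\hat x^+)\ge\eta(z^+)-O(2^{-m}K).
$$
The same argument for $P^{-1}$ gives a point $z^-$ with $H(\hat x^-)\le\eta(z^-)+O(2^{-m}K)$. Finally, $H(\hat x^+)\le H(\hat x^-)$, since both points lie on one trajectory of $\hat f$. ∎

**Proposition 7.** If (11) holds, then the instance is satisfiable.

*Proof.* Call the maximum and the minimum of $\eta$ within distance $1$ of a mark its *upper* and *lower* value. Let $\pi(s)$ be the smallest upper value of an exit labeled $s$. By Lemma 6, every entrance labeled $s$ has lower value at most $\pi(s)+O(K^{-4})$.

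Consider a triple $(s_1,s_2,s_3)$. By Lemma 5, the lower value of the middle mark of its first rotor exceeds the upper value of one of the outer marks by at least $cK^{-3}$. Hence
$$
\pi(s_2)+O(K^{-4})\ge\min(\pi(s_1),\pi(s_3))+cK^{-3}.
$$
On the second rotor, the lower value of one of the outer marks exceeds the upper value of the middle mark by at least $cK^{-3}$. Hence
$$
\max(\pi(s_1),\pi(s_3))+O(K^{-4})\ge\pi(s_2)+cK^{-3}.
$$
Since $K$ is large, $\pi(s_2)$ lies strictly between $\pi(s_1)$ and $\pi(s_3)$. ∎

## V. Approximation threshold

We now turn the vector field into a data set. A mild dilation makes the representation in Lemma 3 inexpensive in the RKHS norms. Dense sampling then turns any substantial improvement on the zero model into the estimates (11).

### A. Gap theorem

**Theorem 8.** Fix $n\ge4$, $\delta\in(0,1)$ and $\nu\in\mathbb N$. There is a polynomial-time algorithm that maps each betweenness instance to a bounded data set with $N\ge\ell$ and $u_i=y_i=0$. The states form a uniform grid in a cube of side at most $N^\delta$, and the following statements hold.

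1. If the instance is satisfiable, then the data are within $N^{-\nu-1}$ of samples of a smooth system (2) with bounded Hamiltonian. Moreover, some model has $\|Q\|^2+\|H\|^2+\|G\|^2\le N^\delta$ and $L\le N^{-\nu}$.
2. If the instance is not satisfiable, then every model with $\|Q\|,\|H\|,\|G\|\le N^\nu$ has $L\ge N^{1-\delta}$.
3. In both cases, some $g\in\mathcal G$ has $\|g\|^2\le N^\delta$ and $\sum_i\|\dot x_i-g(x_i)\|^2\le N^{-\nu}$.

*Proof.* Choose the integers
$$
k=\Big\lceil\frac{20(\nu+1)}{\delta}\Big\rceil,\qquad t=\Big\lceil\frac{8(k+n+1)}{n\delta}\Big\rceil,\qquad r=2k+3+nt(2\nu+1).
$$
Let $\Lambda=\ell^{C_*}$ and $N=\Lambda^{nt}$, so that
$$
\Lambda^{2k+2n+2}\le N^{\delta/4}.\tag{16}
$$
The integer $C_*$ is chosen last. It is so large that $\Lambda$ exceeds each of the finitely many quantities of the form $\ell^C$ below. These involve derivatives up to a fixed order and do not depend on $\Lambda$.

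Divide $\Omega$ into $N$ equal cubes with centers $\tilde x_i$. Take a rational $\kappa=c/\ell$ with $\kappa\|f(x)\|\le\frac12$ for all $x$. Let $x_i=\Lambda\tilde x_i$, and let $\dot x_i$ be a rational vector within $N^{-\nu-1}$ of $\kappa f(\tilde x_i)$. This data set is bounded and can be computed in polynomial time. The states lie in a cube of side at most $\Lambda^2\le N^\delta$.

Suppose that the instance is satisfiable, and take $H,a_j,b_1,b_2$ from Lemma 3. The field $\kappa f(\cdot/\Lambda)$ has the form (2), with structure map $F(\cdot/\Lambda)$ and Hamiltonian $\kappa\Lambda H(\cdot/\Lambda)$. Apply Lemma A.2 to these functions, and identify members of the RKHS of $\mathfrak f$ with their feature vectors of minimal norm. The operator
$$
Q=\sum_ja_j^\Lambda(a_j^\Lambda)^*+b_1^\Lambda(b_2^\Lambda)^*-b_2^\Lambda(b_1^\Lambda)^*
$$
is nonnegative, because its last two terms form a skew-adjoint operator. The model $(Q,\kappa\Lambda H^\Lambda,0)$ has total squared norm at most
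$$
\ell^C(\Lambda^{2n}+\Lambda^{n+2})\le\Lambda^{2n+1}\le N^\delta.
$$
Its vector field differs from $\kappa f(\cdot/\Lambda)$ by at most $\ell^C\Lambda^{1-r}\le N^{-\nu-1}$. Hence $L\le4N^{-2\nu-1}\le N^{-\nu}$, which proves the first statement. The third follows in the same way with $g=\kappa f^\Lambda$.

For the second statement, suppose that a model has norms at most $N^\nu$ and $L<N^{1-\delta}$. Define
$$
\tilde F=F(\Lambda\,\cdot),\qquad\tilde H=\frac{H(\Lambda\,\cdot)}{\kappa\Lambda},\qquad g=f+\tilde F\partial\tilde H,\qquad\epsilon=N^{-\delta/4}.
$$
By Lemma A.1 and the choice of $k$,
$$
\|\tilde F\|_{C^0},\ \|\tilde H\|_{C^k}\le\Lambda^kN^\nu\le\epsilon^{-k/5},\qquad\|g\|_{C^r}\le\Lambda^{r+1}N^{2\nu}.
$$

The root mean square of $g$ over the points $\tilde x_i$ is at most $2\kappa^{-1}N^{-\delta/2}$. Divide $\Omega$ into $\Lambda^{2n}$ equal cubes. Each has side $C\ell\Lambda^{-2}$ and contains $\Lambda^{t-2}\ge r$ grid points per side. On each of them, the root mean square is at most $\Lambda^n$ times the overall one. Lemma A.3 and (16) give
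$$
\|g\|_{C^k}\le\Lambda^{2k+n+1}N^{-\delta/2}+\Lambda^{2k+2-r}N^{2\nu}\le\epsilon\quad\text{on }\Omega.
$$
Thus $\tilde F$ and $\tilde H$ satisfy (11), with $\epsilon\le1/\Lambda\le c\ell^{-3}$. By Proposition 7, the instance is satisfiable. ∎

Together with Proposition 2, this determines the exponent of approximability. Fixed weights correspond to $\mu=0$ below.

**Corollary 9.** Fix $n\ge4$ and $\mu<1$, and let $\alpha,\beta,\gamma$ be fixed positive multiples of $N^\mu$. On bounded data, the zero model approximates $\mathcal C^*$ within a factor $O(N^{1-\mu})$. For $0<\delta<\min(1,1-\mu)$, approximation within $N^{1-\mu-\delta}$ is NP-hard.

*Proof.* The first claim is Proposition 2. For the second, apply Theorem 8 with $\delta/3$ and $\nu\ge1+|\mu|$. A satisfiable instance gives $\mathcal C^*=O(N^{\mu+\delta/3})$. For an unsatisfiable instance, each model has misfit at least $N^{1-\delta/3}$ or regularization cost at least $cN^{\mu+2\nu}\ge cN$. The ratio of the two bounds exceeds $N^{1-\mu-\delta}$ for large $N$. ∎

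*Remark 1.* Consider Gaussian kernels with rational widths, and fixed rational weights. Given rational coefficients for the finite-dimensional problem of [1], one can test their feasibility and evaluate their cost to within $1$ in polynomial time. We may therefore apply Theorem 8, with $\delta/2$, to the output of any identification algorithm. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns coefficients of cost at most $N^{1-\delta}$ on all bounded data sets with $\mathcal C^*\le N^\delta$. The zero model has cost $O(N)$. By contrast, the third statement of the theorem shows that unstructured kernel ridge regression reaches cost $O(N^\delta)$ on the hard data sets.

### B. Output data in dimension three

The fourth dimension was needed to let trajectories leave a rotor. When outputs are fitted, the port can perform this task.

**Theorem 10.** Suppose that $n=3$ and that the misfit includes the outputs. Then there is a polynomial-time reduction to bounded data sets that satisfies the first two statements of Theorem 8. Each point of a uniform grid, in a cube of side at most $N^\delta$, is sampled with inputs $0$ and $1$. Consequently, Corollary 9 also holds in this case.

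*Proof.* Write $x=(q,p,z)$, and introduce polar coordinates $(q,p)=(10+\xi)(\cos\theta,\sin\theta)$. Keep the marks, the channels and the quantities $\rho,\theta_e,\Delta_e,\zeta_e$. Redefine
$$
f_e=\big(1,0,\chi'(q-4)\Delta_e\big),\qquad\psi_e=\psi\Big(\frac{p-\theta_e}{\rho}\Big)\psi\Big(\frac{\zeta_e-z_e^-}{\rho}\Big),
$$
so that the channels run along disjoint chords of the circle $\xi=0$. Let $f_\circ$ be the field $\dot\theta=1$, $\dot\xi=-\xi$, $\dot z=0$. Fix compactly supported cutoffs such that:

- $w_0=1$ on $[-1,1]$ and $w_0=0$ outside $(-2,2)$;
- $w_1=1$ on $[3,6]$ and $w_1=0$ outside $(2,7)$;
- $w_2=1$ on $[-11,3]\cup[6,11]$ and $w_2=0$ on $[4,5]$.

The drift, input map and output map are
$$
\begin{aligned}
f&=w_0(\xi)\sum_j\psi(z-20j)f_\circ+w_1(q)^2\sum_e\psi_e^2f_e,\\
G_\circ&=w_2(q)\sum_e\psi_e\,(1,0,0)^\top,\qquad y_\circ=-\tfrac14\chi'(q)\sum_e\psi_e .
\end{aligned}
$$

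For a satisfiable instance, replace $\frac12\chi(q-4)$ in (8) by $\frac14\chi(q)+\frac14\chi(q-4)$. Let $H$ be the function
$$
h(z)+\sum_e\psi\Big(\frac{p-\theta_e}{2\rho}\Big)\big(H_e-h(z)\big),
$$
cut off away from the supports of $f$ and $G_\circ$. The sum vanishes for $|\xi|\le2$. The proof of Lemma 3 applies, with $p$ replaced by $1$ and $\frac12$ by $\frac14$ in (9). Direct differentiation gives $G_\circ^\top\partial H=y_\circ$.

Conversely, suppose that (11) holds, and that a smooth $G$ satisfies
$$
\|G-G_\circ\|_{C^0}\le\epsilon,\qquad\|G^\top\partial H-y_\circ\|_{C^0}\le\epsilon\quad\text{on }\Omega.\tag{17}
$$
Lemmas 4 and 5 hold with $\xi^-=\xi$ and no component $\xi^+$. To obtain Lemma 6, start at $(-11,\theta_e,z_e^-)$. Follow $G$ until $q=3$, then $\hat f$ until $q=6$, and then $G$ until $\xi=0$. Both $p$ and $\zeta_e$ change by $O(\ell\epsilon)$, so $\psi_e=1$ along this path. By (17), $H$ decreases by at least $\frac14-O(\epsilon)>0$ from any point of the path with $q<0$ to its endpoint.

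Follow $\hat f$ forward from the endpoint to a point $\hat x^+$ of $\{\theta=0\}$. Follow it backward to the same section from the points of the path with $q<0$ and $|\xi|\le r_0^2$. By (13) and the intermediate value theorem, one of the resulting points $\hat x^-$ has $\Phi^-(\hat x^-)=0$. We have $H(\hat x^+)\le H(\hat x^-)$, and the last part of the proof of Lemma 6 applies. The instance is therefore satisfiable, as in Proposition 7.

Finally, sample $\kappa(f+uG_\circ)$ and $\kappa^2y_\circ$ for $u\in\{0,1\}$, with $\kappa=c/\ell$ small enough that the data are bounded. Repeat the proof of Theorem 8. In the first statement, use the input map $\kappa G_\circ^\Lambda$. In the second, put $\tilde G=G(\Lambda\,\cdot)/\kappa$ and apply Lemma A.3 also to $\tilde G-G_\circ$ and $\tilde G^\top\partial\tilde H-y_\circ$, which gives (17). The doubling of the number of samples is absorbed by starting from $\delta/2$ and $2\nu$. ∎

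### C. Prior structural knowledge

In the example of [1], the fit improves markedly once $J$ and $G$ are prescribed and $Q$ is required to be self-adjoint. This modification does not remove the hardness in general.

**Corollary 11.** Fix $n\ge4$ and $\alpha,\beta>0$. Consider (3) for bounded input-state data, with $G$ prescribed, its regularization term omitted, and $Q$ self-adjoint, so that $J=0$. For $0<\delta<\frac23$, approximating the minimum within $N^{2/3-\delta}$ is NP-hard.

*Proof.* Use the data of Theorem 8 with $\delta/3$ and $\nu=1$. The map $G$ plays no role because $u_i=0$. For an unsatisfiable instance, the minimum is at least $cN^{1-\delta/3}$.

For a satisfiable instance, take $H$ and $a_j$ from Lemma 3. By (10), the field $f_\perp=f+\sum_ja_ja_j^\top\partial H$ is orthogonal to $\partial H$ and vanishes wherever $f$ does. Let $v$ be $\partial H/\|\partial H\|^2$, cut off where $\|\partial H\|$ is below the bound in Lemma 3. Then $v$ is moderate, and $v^\top\partial H=1$ on the support of $f$. With $a_0=N^{-1/6}v-N^{1/6}f_\perp$, we obtain
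$$
f+\sum_{j=0}^{2n}a_ja_j^\top\partial H=N^{-1/3}(v^\top\partial H)\,v.
$$

Apply Lemma A.2 to $H$, $v$, $f_\perp$ and $a_1,\dots,a_{2n}$, enlarging $C_*$ if necessary. As before, this gives a model, now with self-adjoint $Q$, such that
$$
L\le N^{1/3+\delta/3},\qquad\|Q\|^2\le N^{2/3+\delta/3},\qquad\|H\|^2\le N^{\delta/3}.
$$
Replacing $(Q,H)$ by $(N^{-1/6}Q,N^{1/6}H)$ preserves the misfit and yields cost $O(N^{1/3+\delta/3})$. The ratio of the two bounds exceeds $N^{2/3-\delta}$ for large $N$. ∎

## VI. Illustrative example

Consider the part of the construction that belongs to a single triple. Its rotors have marks $16,20,24$ and $36,40,44$, and its channels are $16\to36$, $40\to20$ and $24\to44$. The two feasible orders give the following energies in Lemma 3.

| Mark | 16 | 20 | 24 | 36 | 40 | 44 |
|---|---|---|---|---|---|---|
| $\pi=(1,2,3)$ | 4 | 6 | 10 | 3 | 7 | 9 |
| $\pi=(3,2,1)$ | 10 | 6 | 4 | 9 | 7 | 3 |
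| Average | 7 | 6 | 7 | 6 | 7 | 6 |

The average still decreases along every channel. In fact, assigning $7$ to all exits and $6$ to all entrances produces a function that is nonincreasing along $f$ for every instance, satisfiable or not. However, this function has a critical point inside each rotor, where the system moves, so it is not a Hamiltonian. The dissipation inequality alone is thus easy to satisfy. The difficulty lies in the factorization $f=-F\partial H$.

A single rotor also shows why high derivatives enter the proof. Perturb (4) to $\dot z=\epsilon$, and take
$$
H=\cos(\theta-z/\epsilon)-z/10 .
$$
This function decreases strictly along the perturbed trajectories, so (10) gives a port-Hamiltonian representation. Yet $\eta(z)=\cos(z/\epsilon)-z/10$ is not monotone at unit scale. Its $C^k$ norm is of order $\epsilon^{-k}$, which (11) excludes. In Theorem 8, the smoothness of the kernels makes such oscillations too expensive.

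## VII. Conclusion

We determined the exponent of approximability of kernel-based port-Hamiltonian identification for bounded data and fixed admissible kernels. In dimension at least four, or at least three with output data, no polynomial-time algorithm improves the worst-case ratio of the zero model by a power of $N$, unless $\mathrm P=\mathrm{NP}$. A useful global guarantee for a polynomial-time variant of the algorithm in [1] must therefore rest on further assumptions.

Our reduction uses a domain that grows slowly relative to the kernel width. It does not cover a fixed domain with a fixed kernel, or methods that choose much narrower kernels. It also leaves open the lower dimensions, and whether the exponent $2/3$ in Corollary 11 can be raised.

## Appendix

We collect three standard estimates and include their short proofs.

### A. Admissible kernels

**Lemma A.1.** For every $r$, each model satisfies, on $\mathbb R^n$,
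$$
\|F\|_{C^r}\le C_r\|Q\|,\qquad\|H\|_{C^r}\le C_r\|H\|,\qquad\|G\|_{C^r}\le C_r\|G\|.
$$

*Proof.* The feature map of a smooth kernel is smooth, and the squared norms of its derivatives are derivatives of the kernel on the diagonal [21, Lemma 4.34]. For an admissible kernel, these are moments of $\varrho$. The bounds follow from the reproducing property and the product rule. ∎

**Lemma A.2.** Let $a$ be moderate and supported in $\Omega$, and let $\Lambda\ge1$. The RKHS of an admissible kernel contains a function $a^\Lambda$ such that, for every $r$,
$$
\|a^\Lambda\|^2\le\ell^C\Lambda^n,\qquad\|a^\Lambda-a(\cdot/\Lambda)\|_{C^1}\le\ell^{C_r}\Lambda^{-r}.
$$
The same holds componentwise for vector fields.

*Proof.* Write $a(x)=\int e^{\mathrm i\omega^\top x}\hat a(\omega)\,d\omega$. Choose $c$ such that $\varrho\ge c$ on the ball of radius $c$, and put
$$
a^\Lambda(x)=\int_{\|\omega\|\le c\Lambda}e^{\mathrm i\omega^\top x/\Lambda}\hat a(\omega)\,d\omega .
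$$
The exponentials form a feature map into $L^2(\varrho)$. Hence a real function $\int e^{\mathrm i\omega^\top x}g(\omega)\,d\omega$ has squared RKHS norm at most $\int|g|^2/\varrho$. This gives $\|a^\Lambda\|^2\le c^{-1}\Lambda^n\int|\hat a|^2$, and Plancherel's theorem yields the first bound.

Integration by parts gives $|\hat a(\omega)|\le\ell^{C_r}(1+\|\omega\|)^{-r-n-2}$. Integrating $(1+\|\omega\|)|\hat a(\omega)|$ over $\|\omega\|>c\Lambda$ yields the second bound. ∎

### B. A sampling inequality

The following is an elementary version of the sampling inequalities of scattered data approximation, cf. [22].

**Lemma A.3.** Divide a cube of side $s\le1$ into $M^n$ equal cells, where $M\ge r>k$. Suppose that the root mean square of a smooth function $g$ over the centers of the cells is at most $d$. Then, on this cube,
$$
\|g\|_{C^k}\le C_rs^{-k}\big(d+s^r\|g\|_{C^r}\big).
$$

*Proof.* By rescaling, it suffices to treat $s=1$ with $\|g\|_{C^r}$ replaced by the largest derivative $B$ of order exactly $r$. On polynomials of degree less than $r$, the root mean square is a norm for each $M\ge r$. These norms converge to the $L^2$ norm as $M\to\infty$. Since the space is finite-dimensional, they dominate the $C^k$ norm with a constant independent of $M$.

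The Taylor polynomial $T$ of $g$ of degree $r-1$ satisfies $\|g-T\|_{C^k}\le C_rB$. Its root mean square is thus at most $d+C_rB$, and the claim follows. ∎
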